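# A Sharp Threshold for the Momentum Parameter in the Wide-Neighborhood Primal-Dual Interior-Point Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible primal-dual methods for linear programs with $n$ variables whose iterates stay in a fixed wide neighborhood $N_\infty^-(\eta)$. Each step is an arbitrary combination of the affine scaling and centering directions, plus $\beta_k$ times the previous step, where $\beta_k$ lies in a fixed interval $[-\beta_-,\beta_+]$ containing $0$. If $\beta_-=0$ or $\beta_++2\beta_-<1$, we construct a problem and a starting point in the neighborhood from which every choice of coefficients needs $\Omega(n)$ iterations to halve the duality gap. This order is exact. In particular, neither adjusting the centering parameter nor adding nonnegative momentum can improve it. If $\beta_->0$ and $\beta_++2\beta_->1$, a randomized choice halves the gap in $O(\sqrt n\log^4 n)$ iterations with high probability. For a symmetric interval the threshold is $1/3$.

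*Mathematics subject classification:* 90C05, 90C51.

*Key words:* Linear programming, Primal-dual interior point methods, Wide neighborhood, Momentum, Lower bounds.

## 1. Introduction

Consider the pair of linear programs

(LP) $\min c^Tx$, s.t. $Ax=b,\ x\ge0$,

(LD) $\max b^Ty$, s.t. $A^Ty+s=c,\ s\ge0$,

with $x,s\in R^n$. Let $F_{++}$ be the set of feasible pairs $w=(x,s)>0$. We write $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, $z=z(w)=Xs$ and $\mu=x^Ts/n$, and $e$ is the vector of ones. Fix $\eta\in(0,1)$ and put $\rho=1-\eta$. The wide neighborhood of Mizuno, Todd and Ye [12] is
$$N_\infty^-(\eta)=\{w\in F_{++}: z\ge\rho\mu e\}.$$

By a *direction* we mean a pair $d=(\Delta x,\Delta s)$ with $A\Delta x=0$ and $\Delta s\in\mathrm{range}(A^T)$. The Newton direction with centering parameter $\gamma$ is the direction satisfying
$$S\Delta x+X\Delta s=\gamma\mu e-z. \tag{1.1}$$
The values $\gamma=0$ and $\gamma=1$ give the affine scaling direction $\Delta w^a(w)$ and the centering direction $\Delta w^c(w)$.

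Ai [1] selects $\gamma$ by minimizing the gap over the feasible points of the plane $w+\sigma\Delta w^c+t\Delta w^a$. His bound for reducing the gap by a factor $\varepsilon$ is $O(n\log(1/\varepsilon))$, the same as for constant $\gamma$. We ask whether a better search can lower the factor $n$. We also admit a third direction that costs no linear solve, namely the previous step:
$$w^{k+1}=w^k+d^k,\qquad d^k=\sigma_k\Delta w^c(w^k)+t_k\Delta w^a(w^k)+\beta_kd^{k-1},\qquad d^{-1}=0. \tag{1.2}$$

Fix $0\le\beta_-<\infty$ and $0\le\beta_+\le\infty$. A *run* is a sequence (1.2) in $N_\infty^-(\eta)$ with real coefficients and $-\beta_-\le\beta_k\le\beta_+$. The coefficients may depend on the whole problem in any way, and $\sigma_k,t_k$ may have either sign.

The related earlier work falls into three groups.

(1) *Upper bounds.* From a narrow neighborhood, $O(\sqrt n)$ steps of type (1.1) halve the gap [13]. In wide neighborhoods, Hung and Ye [8] approach this order with higher derivatives, and Ai and Zhang [2] attain it by splitting the right-hand side of (1.1). Both use directions outside Ai's plane.

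(2) *Lower bounds.* For a constant-factor reduction, Todd and Ye [15] prove $\Omega(n^{1/3})$ for long-step methods, and Mut and Terlaky [14] prove $n^{1/2-\epsilon}$ for a predictor-corrector method. The Klee–Minty cubes of [6] give $\sqrt n$ up to logarithmic factors for path-following methods. The exponential bound of [3] requires an enormous reduction of the gap. We know of no published bound above order $\sqrt n$ for halving the gap in $N_\infty^-(\eta)$.

(3) *Momentum.* Iida and Yamashita [9] add nonnegative momentum to an arc-search method. Gidel et al. [7] show that negative momentum can stabilize gradient methods for games.

Let $K(n)$ be the least number of iterations in which a run can halve the gap, maximized over all problems with $n$ variables and all $w^0\in N_\infty^-(\eta)$. We prove the following, with constants depending only on $\eta$ and $\beta_\pm$.

| Case | Momentum interval | $K(n)$ |
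|---|---|---|
| (I) | $\beta_-=0$, or $\beta_++2\beta_-<1$ | $\Theta(n)$ |
| (II) | $\beta_->0$ and $\beta_++2\beta_->1$ | $O(\sqrt n\log^4n)$ |
| (III) | $\beta_->0$ and $\beta_++2\beta_-=1$ | $O(n^{2/3}\log^2n)$ |

Thus $K(n)$ grows linearly exactly in case (I). This case contains Algorithm 1 of [1] and every other rule for choosing $\gamma$ and a common primal-dual step length within the neighborhood. Our hard starting point lies on the boundary of the neighborhood; by (1), it cannot lie on the central path. We claim no lower bound in cases (II) and (III).

In Section 2 we express the products $z^k$ through the second-order errors of all earlier steps. In Section 3 we construct the example and prove the lower bound. In Section 4 we prove the upper bounds.

We use two standard facts. For a direction $d$, put $r(w,d)=S\Delta x+X\Delta s$ and $q(d)=(\Delta x_i\Delta s_i)_i$.

**Conclusion A.** *For $w\in F_{++}$, $r=r(w,d)$ and $q=q(d)$,*
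$$z(w+d)=z+r+q,\qquad r(w+d,d)=r+2q,\qquad e^Tq=0,\qquad q_i\le\frac{r_i^2}{4z_i}.$$
*Hence $\|q\|_1\le\frac12\sum_ir_i^2/z_i$, and $\mu$ is affine on $F_{++}$.*

**Conclusion B** (see [11]). *If $F_{++}\ne\emptyset$, every positive vector equals $z(w)$ for some $w\in F_{++}$.*

## 2. An Identity for the Complementarity Products

Let $w^0,\dots,w^K$ satisfy (1.2). Write $z^k=z(w^k)$, $r^k=r(w^k,d^k)$, $q^k=q(d^k)$ and $\theta_k=\sigma_k+t_k$. Starting from $\alpha_{-1}=\alpha_0=0$ and $\xi_{-1}=\xi_0=1$, define
$$\begin{aligned}\alpha_{k+1}-\alpha_k&=\beta_k(\alpha_k-\alpha_{k-1})-\theta_k\alpha_k+\sigma_k\mu_k,\\ \xi_{k+1}-\xi_k&=\beta_k(\xi_k-\xi_{k-1})-\theta_k\xi_k.\end{aligned}\tag{2.1}$$
If all $q^j$ vanished, $z^k$ would equal $\alpha_ke+\xi_kz^0$. Put
$$B_{jk}=\beta_{j+1}\cdots\beta_k\quad(B_{jj}=1),\qquad H_j=\sum_{k=j}^{K-1}|B_{jk}|,\qquad p^k=\sum_{j<k}B_{jk}(\xi_j+\xi_{j+1})q^j.$$

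**Lemma 2.1.** *If no $\xi_k$ vanishes, then*
$$r^k-\frac{p^k}{\xi_k}=(\alpha_{k+1}-\alpha_k)e+\frac{\xi_{k+1}-\xi_k}{\xi_k}(z^k-\alpha_ke), \tag{2.2}$$
$$z^K=\alpha_Ke+\xi_Kz^0+\sum_{j<K}\omega_jq^j, \tag{2.3}$$
*where*
$$\omega_j=\frac{\xi_K}{\xi_{j+1}}+\sum_{k=j+1}^{K-1}B_{jk}\frac{\xi_K(\xi_j+\xi_{j+1})}{\xi_k\xi_{k+1}}.$$

*Proof.* Set $z^{-1}=z^0$ and $q^{-1}=0$. By Conclusion A,
$$z^{k+1}-z^k-q^k=r^k=\beta_k(z^k-z^{k-1}+q^{k-1})-\theta_kz^k+\sigma_k\mu_ke.$$
Therefore $E^k:=z^k-\alpha_ke-\xi_kz^0$ satisfies
$$E^{k+1}-E^k-q^k=\beta_k(E^k-E^{k-1}+q^{k-1})-\theta_kE^k.$$
Multiply this by $\xi_k$ and subtract $E^k$ times the second equation of (2.1). For $\tilde p^k:=\xi_k(E^{k+1}-q^k)-\xi_{k+1}E^k$ we obtain
$$\tilde p^0=0,\qquad \tilde p^k=\beta_k\big(\tilde p^{k-1}+(\xi_{k-1}+\xi_k)q^{k-1}\big).$$
Thus $\tilde p^k=p^k$. Rearranging this equality gives (2.2), and also
$$\frac{E^{k+1}}{\xi_{k+1}}-\frac{E^k}{\xi_k}=\frac{p^k+\xi_kq^k}{\xi_k\xi_{k+1}}.$$
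Summing over $k$ gives (2.3). ∎

The next lemma locates the threshold. In case (I), as long as $\xi_k$ stays near $1$, later steps cannot cancel an error $q^j$.

**Lemma 2.2.** *Assume case (I). Let $\kappa=1$ if $\beta_-=0$, and $\kappa=(1-\beta_+-2\beta_-)^2$ otherwise. There is an absolute constant $c_0>0$ such that, if $|\xi_k-1|\le c_0\kappa$ for all $k$, then*
$$\frac\kappa2H_j\le\omega_j\le3H_j,\qquad \sum_kH_k(p_i^k)^2\le9\Big(\sum_jH_j|q_i^j|\Big)^2. \tag{2.4}$$

*Proof.* Let $m_j=\sum_{k=j}^{K-1}B_{jk}$. Then $\omega_j=2m_j-1+O(c_0\kappa H_j)$ and $m_j\le H_j$. For the first claim it therefore suffices to show $2m_j-1\ge\kappa H_j$.

If $\beta_-=0$, this holds because $m_j=H_j\ge1$. Otherwise we use $m_{K-1}=1$ and $m_j=1+\beta_{j+1}m_{j+1}$. Backward induction gives
$$0<1-\frac{\beta_-}{1-\beta_+}\le m_j\le\frac1{1-\beta_+}.$$
Hence $2m_j-1\ge\sqrt\kappa$, while $H_j\le(1-\max\{\beta_-,\beta_+\})^{-1}\le1/\sqrt\kappa$.

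For the second claim, let $T_i=\sum_jH_j|q_i^j|$. We have $|p_i^k|\le3\sum_{j<k}|B_{jk}||q_i^j|$ and $|B_{jk}|H_k\le H_j$. Thus $\sum_k|p_i^k|\le3T_i$, and $H_k|p_i^k|\le3T_i$ for each $k$. Multiplying these two bounds proves the claim. ∎

## 3. An Example and the Lower Bound

In this section $C$ and $c$ denote positive absolute constants, which may change from line to line.

The example approximates a parabola by repeated folding. This device is taken from the polyhedral approximation of the disk by Ben-Tal and Nemirovski [4].

Let $J$ be a large integer and $N=25\cdot4^J$. A *block* has $2J$ *folding coordinates* $(x_j^\pm,s_j^\pm)$, $1\le j\le J$, and $N$ further coordinates $(\hat x_i,\hat s_i)$. Its primal and dual affine spaces are
$$\begin{aligned}x_j^\pm&=u_{j-1}\mp(u_j-2^{j-1}),&\qquad \hat x_1=\dots=\hat x_N&=u_J,\\ s_j^\pm&=50\big(v_{j-1}\pm(v_j-2^{j-1})\big),& \hat s_1+\dots+\hat s_N&=100v_J,\end{aligned}\tag{3.1}$$
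where $v_0=1/2$ and the other $u_j,v_j$ are free.

These spaces have dimensions $J+1$ and $N+J-1$. Their directions are orthogonal, since
$$\Delta x^T\Delta s=100\sum_{j=1}^J(\Delta u_{j-1}\Delta v_{j-1}-\Delta u_j\Delta v_j)+100\Delta u_J\Delta v_J=0.$$
So they are the constraint spaces of a pair (LP), (LD). The choice $u_j=v_j=2^{j-1}$, with equal $\hat s_i$, is strictly feasible.

Define the *averaged coordinate* by $(x_*,s_*)=2^{1-J}(u_J,v_J)$. Its quantities $z_*,r_*,q_*$ are the averages of $z_i,r_i,q_i$ over the last $N$ coordinates. Hence the results of Section 2 hold for it too.

**Lemma 3.1.** *Let $J$ be large. Consider an interior feasible point of a block at which $z_*$ and all products $x_j^\pm s_j^\pm$ lie in $[1/2,3/2]$. Then:*

(a) *$u_0\le0.3$ if $u_J$ is an odd integer, and $u_0\ge0.7$ if $u_J$ is an even integer.*

(b) *$|x_*-s_*|\le2^{1-J}\sqrt J$.*

(c) *For any direction, let $R$ be the largest of the numbers $|\Delta x_j^\pm|/x_j^\pm$ and $|\Delta s_j^\pm|/s_j^\pm$. Then*
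$$(\Delta x_*/x_*)^2+(\Delta s_*/s_*)^2\le CJ^34^{-J}R^2.$$

*Proof.* Put
$$a_j=u_{j-1}-|u_j-2^{j-1}|=\min_\pm x_j^\pm,\qquad a_j'=v_{j-1}-|v_j-2^{j-1}|=\min_\pm s_j^\pm/50,$$
$$g_j=u_{j-1}v_{j-1}-(u_j-2^{j-1})(v_j-2^{j-1})=(x_j^+s_j^++x_j^-s_j^-)/100.$$
Then $a_j,a_j'>0$ and
$$\max\{a_jv_{j-1},\,a_j'u_{j-1}\}\le g_j\le0.03. \tag{3.2}$$

We first bound $\sum_j1/v_j$. Since $a_j'>0$, the numbers $2^j-v_j$ increase with $j$, and $v_j\ge2^{j-1}-v_{j-1}$. Thus $v_j\ge2^i-v_i$ for all $i<j$.

Call $i$ *low* if $v_i\le2^{i-1}$. The indices that are not low contribute at most $\sum_{j\ge1}2^{1-j}=2$ to the sum. The index $0$ is low and contributes $2$. Every later low index contributes at most $2^{1-i}$, where $i$ is the preceding low index. Hence $\sum_j1/v_j\le8$, and (3.2) gives $\sum_ja_j\le0.3$.

Next, $0<u_J\le2^J$. Indeed, $u_Jv_J\le\frac38 4^J$, so $u_J>2^J$ would give $v_J<\frac382^J$ and $g_J>4^{J-2}$, contrary to (3.2).

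Apply the maps $u\mapsto|u-2^{j-1}|$ for $j=J,\dots,1$ in turn. Each is 1-Lipschitz, and on $[0,2^J]$ their composition is the distance to the nearest odd integer. So $u_0$ differs from this distance, evaluated at $u_J$, by at most $\sum_ja_j$. This proves (a) and shows that $0<u_0\le1.3$.

The inequalities $a_j,a_j'>0$ also give
$$(u_j-v_j)^2\le(u_{j-1}-v_{j-1})^2+2g_j.$$
Thus $(u_j-v_j)^2\le0.64+0.06J\le J$ for all $j$, which proves (b).

For (c), use the smaller of the two primal slacks, and of the two dual slacks, at level $j$. This gives
$$|\Delta u_j|\le|\Delta u_{j-1}|+Ra_j,\qquad|\Delta v_j|\le|\Delta v_{j-1}|+Ra_j'.$$
Since $2u_0=x_1^++x_1^-$, we have $|\Delta u_0|\le Ru_0$, and so $|\Delta u_J|\le1.6R$. If $u_{j-1}\ge1$, then $a_j'\le0.03$. Otherwise $a_j'\le v_{j-1}\le1+\sqrt J$. Hence $|\Delta v_J|\le J(1+\sqrt J)R$. Finally, (b) and $z_*\ge1/2$ give $x_*,s_*\ge1/2$. ∎

**Theorem 3.2.** *Assume case (I), and let $\delta=\min\{\eta,c_1\kappa^2\}$ for a sufficiently small absolute constant $c_1>0$. For every sufficiently large $n$, there are a problem with $n$ variables and a point $w^0\in N_\infty^-(\eta)$ such that every run from $w^0$ with $\mu_K\le\mu_0/2$ has $K\ge c\,\delta^4n$.*

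*Proof.* Let $J$ be the largest integer with $2(N+2J)<n$, so that $4^J\ge cn$. Take the direct sum of two blocks. In the remaining coordinates, fix $x_i=1$ and leave $s_i$ unconstrained except for its sign.

By Conclusion B, choose $w^0$ with all products equal to $1$ in the first block and to $1+\delta$ in the second. Give the remaining products a common value such that $\mu_0=1/\rho$. Since $1+\delta\le1/\rho$, this value is at least $1$, so $w^0\in N_\infty^-(\eta)$.

Let $\mathcal G$ be the set of the $4J$ folding coordinates, and let $*1,*2$ denote the two averaged coordinates. For each of these, put
$$T_i=\sum_kH_k|q_i^k|,\qquad U_i=\sum_kH_k(r_i^k)^2,\qquad V_i=\sum_kH_k\Big[\Big(\frac{\Delta x_i^k}{x_i^k}\Big)^2+\Big(\frac{\Delta s_i^k}{s_i^k}\Big)^2\Big].$$
Let $T,U$ be the maxima of $T_i,U_i$ over $\mathcal G$, and let $T_*,U_*$ be the maxima over $\{*1,*2\}$.

(1) *Stopping the run.* For real $\tau\in[0,K]$, keep the first $\lfloor\tau\rfloor$ steps and multiply the three coefficients of the next step by $\tau-\lfloor\tau\rfloor$. The truncated sequence satisfies (1.2) and the bounds on $\beta_k$. Its final values $\alpha,\xi$ and its quantities $T,T_*$ are continuous in $\tau$. Stop at the first $\tau$ at which one of
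$$|\alpha|+|\xi-1|\le\delta,\qquad T\le\sqrt\delta,\qquad T_*\le\delta^2 \tag{3.3}$$
becomes an equality.

Such a $\tau$ exists. As long as (3.3) holds, (2.3) and $e^Tq^j=0$ give $\mu=\alpha+\xi\mu_0$, so $|\mu-\mu_0|\le\delta\mu_0$ and the gap has not been halved.

From now on, all notation refers to the stopped sequence, which is no longer than the original one. By (2.3) and (2.4), $|E_i|\le3T_i$ for every truncation. So along the whole polygonal path,
$$z_i\in[1/2,3/2]\quad(i\in\mathcal G\cup\{*1,*2\}),\qquad z_{*2}-z_{*1}\ge\delta/2. \tag{3.4}$$
In particular, Lemma 3.1 applies at every point of the path.

(2) *The first-order changes are small.* The bracket in $V_i$ equals $(r_i^k/z_i^k)^2-2q_i^k/z_i^k$. By (3.4),
$$V_i\le4(U_i+T_i),\qquad U_i+T_i\le CV_i.$$
Lemma 3.1(c) then gives
$$U_*+T_*\le\varepsilon_J(U+T),\qquad\varepsilon_J=CJ^44^{-J}. \tag{3.5}$$

By (2.2), $r_i^k-p_i^k/\xi_k$ is an affine function of $z_i^k$ whose coefficients do not depend on $i$. Its values at $*1$ and $*2$ determine this function, so (3.4) yields
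$$|r_i^k|\le2|p_i^k|+\frac C\delta\sum_{l\in\{*1,*2\}}(|r_l^k|+|p_l^k|)\qquad(i\in\mathcal G).$$
Square, multiply by $H_k$ and sum. By (2.4), (3.3) and (3.5),
$$U\le CT^2+C\delta^{-2}(U_*+T_*^2)\le C\delta+C\delta^{-2}\varepsilon_J(U+T).$$
For large $n$ the factor $C\delta^{-2}\varepsilon_J$ is at most $\delta$. Therefore
$$U\le C\delta,\qquad T_*\le\varepsilon_J<\delta^2,\qquad V_i\le C\sqrt\delta\le1/4\quad(i\in\mathcal G). \tag{3.6}$$

(3) *The neighborhood bounds the second-order errors.* The final point is $w^K=(1-\lambda)w^{K-1}+\lambda\tilde w$, where $\lambda\in(0,1]$ and both $w^{K-1}$ and $\tilde w$ lie in $N_\infty^-(\eta)$. Since $\sqrt{x_is_i}$ is concave and $\mu$ is affine,
$$\sqrt{z_i^K}\ge(1-\lambda)\sqrt{\rho\mu_{K-1}}+\lambda\sqrt{\rho\tilde\mu}\ge\sqrt{\rho\mu_{K-1}}\Big(1-\frac{|\mu_K-\mu_{K-1}|}{\mu_{K-1}}\Big)\ge1-C\delta.$$
Thus $E_i^K\ge-C\delta$ for $i\in\mathcal G$.

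On the other hand, $q_i^j\le(r_i^j)^2/2$ by Conclusion A and (3.4). Separating the positive and negative $q_i^j$ in (2.3), we get
$$E_i^K\le-\frac\kappa2T_i+4\sum_jH_j\max\{q_i^j,0\}\le-\frac\kappa2T_i+2U_i.$$
Hence $T\le C\delta/\kappa<\sqrt\delta$. Together with (3.6), this shows that the equality reached in (3.3) is the first one.

(4) *Counting oscillations.* Up to an error of $3\varepsilon_J$, the two averaged products have changed by
$$\alpha_K+(\xi_K-1)\qquad\text{and}\qquad\alpha_K+(1+\delta)(\xi_K-1).$$
If $|\xi_K-1|\ge\delta/3$, these numbers differ by at least $\delta^2/3$. Otherwise the first has modulus at least $\delta/3$. So in one of the blocks, $z_*$ has changed by at least $c\delta^2$.

By Lemma 3.1(b), $u_J$ in that block has changed by at least $c\delta^22^J$. It passes through all the integers in between. By Lemma 3.1(a), the total variation of $\ln u_0$ along the path is therefore at least $c\delta^22^J$.

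The function $u_0=(x_1^++x_1^-)/2$ is affine on each step, and $|\Delta u_0/u_0|\le\max_\pm|\Delta x_1^\pm/x_1^\pm|$. Since $H_k\ge1$, (3.6) shows that each ratio $|\Delta u_0^k/u_0^k|$ is at most $1/2$ and that their squares sum to at most $1/2$. Consequently
$$c\delta^22^J\le\sum_{k<K}\Big|\ln\frac{u_0^{k+1}}{u_0^k}\Big|\le2\sum_{k<K}\Big|\frac{\Delta u_0^k}{u_0^k}\Big|\le\sqrt{2K}.$$
Since $4^J\ge cn$, the theorem follows. ∎

## 4. Algorithm

In this section constants may depend on $\eta$ and $\beta_\pm$, and $n$ is large. We first center the point at constant $\mu$ and then follow the central path. By scaling, assume $\mu_0=1$. For a point with $\mu=1$, put $D=\|z-e\|_1\le2n$.

**Lemma 4.1.** *Let $w\in N_\infty^-(\eta)$ have $\mu=1$, and let $\ell=\rho\min\{1,\eta/D\}$. Then $w'=w+\ell\Delta w^c$ lies in $F_{++}$, has $\mu'=1$, and satisfies*
$$z'\ge(\rho+\ell\eta/2)e,\qquad D'\le(1-\ell/2)D.$$
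*Moreover, a run without momentum reduces the gap from $w$ by a factor $\varepsilon$ in $O(1+D+\sqrt n\log(1/\varepsilon))$ iterations.*

*Proof.* We have $z'=(1-\ell)z+\ell e+q$. Since $(1-z_i)^2/z_i\le|1-z_i|/\rho$, Conclusion A gives
$$\|q\|_1\le\ell^2D/(2\rho)\le\ell\min\{D,\eta\}/2.$$
Both inequalities follow. They also hold for all shorter steps, which gives positivity.

Thus $O(1+D)$ such steps reach $\|z-\mu e\|_2\le\vartheta\mu$, where $\vartheta=\eta/4$. From there we use the short-step method [13], that is, full steps (1.1) with $\gamma=1-\vartheta/\sqrt n$. Each gives $z'=\gamma\mu e+q$ with $\|q\|_2\le\vartheta^2\mu/(1-\vartheta)\le\vartheta\gamma\mu$. The products stay positive along the step, and the condition $\|z-\mu e\|_2\le\vartheta\mu$ is preserved. ∎

Lemma 4.1 and Theorem 3.2 give $K(n)=\Theta(n)$ in case (I).

To center faster, let $f(w)$ be the direction with $S\Delta x+X\Delta s=e-Xs$. It equals $\Delta w^c(w)$ when $\mu=1$. For $\ell>0$ and $\lambda\in[0,1]$, define the *compound step*
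$$G_\lambda(w)=w+d+\lambda d',\qquad d=\ell f(w),\quad d'=\ell f(w+d)-d.$$
The values $\lambda=0,\frac12,1$ give Euler's step, Heun's step and the extragradient step [10].

A compound step consists of steps (1.2). The first is $d$. The second is $\beta'd'$, which has momentum coefficient $-\beta'\in[-\beta_-,0]$. Then come $l$ steps with $\sigma=t=0$ and coefficient $\beta''=\min\{\beta_+,1\}$. The result is $G_\lambda(w)$ with
$$\lambda=\beta'\big(1+\beta''+\dots+(\beta'')^l\big), \tag{4.1}$$
and every intermediate iterate is $G_{\lambda'}(w)$ for some $\lambda'\in[0,\lambda]$.

In case (II), some $\bar\lambda\in(1/2,1]$ is obtained with a constant $l$. Put $\pi=(2\bar\lambda-1)/(4\bar\lambda)$, $m=\lceil\log_2n\rceil$ and $M=2C_1m^3$, where $C_1\ge8$ is an integer constant fixed below.

**Algorithm 1.**

Step 0: Take one centering step of Lemma 4.1. Let $\nu$ be the largest number of the form $2^{-j}\eta/8$ not exceeding $\eta^2/(8n)$.

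Step 1: Set $h=\sqrt\nu/(100M)$ and $\ell=\rho h/(6\sqrt n)$. Set $L=\lceil8\nu/(\eta\ell)\rceil$ if $\nu<\eta/8$, and $L=\lceil2\ln(2n)/\ell\rceil$ otherwise.

Step 2: Repeat $L$ times: replace $w$ by $G_\lambda(w)$, where, independently each time, $\lambda=0$ with probability $\pi$ and $\lambda=\bar\lambda$ otherwise.

Step 3: If $\nu<\eta/8$, double $\nu$ and go to Step 1.

Step 4: Finish with the run of Lemma 4.1.

For $\lambda>1/2$, the error $q(d)$ enters the products with its sign reversed, but a new error $q(d')$ appears. The occasional Euler steps let us show that, in every coordinate, the first effect pays for the second.

In the next three lemmas, $w\in N_\infty^-(\eta)$ has $\mu=1$, and $h=6\ell\sqrt n/\rho\le1/100$. Let $\Omega(R)$ be the set of complex pairs $(\tilde x,\tilde s)$ with $|\tilde x_i-x_i|\le Rx_i$ and $|\tilde s_i-s_i|\le Rs_i$ for all $i$.

**Lemma 4.2.** *The map $f$ extends holomorphically to $\Omega(1/4)$, where $|\ell f|\le hw$ componentwise. Hence $G_\lambda$ is holomorphic on $\Omega(1/4-h)$ and satisfies $|G_\lambda(\tilde w)-\tilde w|\le hw$ there.*

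*Proof.* For a complex direction, put $a_i=\sqrt{z_i}\,\Delta x_i/x_i$ and $a_i'=\sqrt{z_i}\,\Delta s_i/s_i$. The vectors $a,a'$ are orthogonal in the Hermitian inner product. The equations for $f(\tilde w)$ read
$$\frac{\tilde s_i}{s_i}a_i+\frac{\tilde x_i}{x_i}a_i'=\frac{1-\tilde x_i\tilde s_i}{\sqrt{z_i}}.$$
The left side has norm at least $(1-\sqrt2/4)\|a+a'\|_2$, so this square system is nonsingular. The right side has norm at most $\sqrt{n/\rho}+\frac{25}{16}\sqrt n$. Thus $\|a\|_2,\|a'\|_2\le6\sqrt{n/\rho}$. Dividing by $\sqrt{z_i}\ge\sqrt\rho$ gives the bound. ∎

Fix a coordinate $i$. Define $\varphi(\tilde w)=\ell\Delta x_i/\tilde x_i$, where $(\Delta x,\Delta s)=f(\tilde w)$. This function does not depend on the base point $w$, and $|\varphi|\le2h$ on $\Omega(1/4)$. Put $\chi=\varphi(G_0(w))-\varphi(w)$. Without an argument, $\varphi$ in the estimates below means $\varphi(w)$.

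**Lemma 4.3.** *The point $w'=G_\lambda(w)$ lies in $F_{++}$, has $\mu'=1$, and satisfies*
$$z'=z+(\ell-\lambda\ell^2)(e-z)+(1-2\lambda-\lambda\ell)q(d)+\lambda^2q(d'), \tag{4.2}$$
*where $\|q(d)\|_1\le C\ell^2D$ and $\|q(d')\|_1\le C\ell^4D(1+D)$. Moreover, $D'\le(1-\ell/2)D$ and*
$$\ln\frac{z_i'}{z_i}=\ell\Big(\frac1{z_i}-1\Big)+(2\lambda-1)\varphi^2+O(\ell h+h^2\varphi^2+\chi^2). \tag{4.3}$$
*In particular, $|\ln(z_i'/z_i)|\le C(\ell+h^2)$.*

*Proof.* Positivity follows from Lemma 4.2. By Conclusion A,
$$z(w+d)=z+\ell(e-z)+q(d),\qquad r(w+d,d')=-\ell^2(e-z)-(2+\ell)q(d).$$
This gives (4.2) and $\mu'=1$. The two norm bounds follow from Conclusion A, using $z(w+d)\ge z/2$ and $\sum_i(1-z_i)^2/z_i\le D/\rho$. Since $\ell^2(1+D)=O(1)$, we get $D'\le(1-\ell+C\ell^2)D\le(1-\ell/2)D$.

In coordinate $i$, the components of $d$ relative to $(x_i,s_i)$ are $\varphi$ and $-\varphi+O(\ell)$. Hence $q_i(d)/z_i=-\varphi^2+O(\ell h)$.

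The relative components of $d'$ are $(1+\varphi)(\varphi+\chi)-\varphi=\chi+O(h|\varphi|)$ and, in the same way, $-\chi+O(\ell+h|\varphi|)$. Hence $q_i(d')/z_i=O(\chi^2+h^2\varphi^2+\ell^2)$. Substituting in (4.2) and expanding the logarithm gives (4.3). ∎

Now let $w'=G_\lambda(w)$ with $\lambda$ random as in Step 2. For a function $\psi$, put $\Pi\psi=\pi\,\psi\circ G_0+(1-\pi)\,\psi\circ G_{\bar\lambda}$. Define
$$\Psi=\sum_{k=0}^{M-1}\Big(1-\frac kM\Big)(\Pi^k\varphi)^2,\qquad\Gamma=\mathbb E\Psi(w')-\Psi(w)+\varphi(w)^2.$$

**Lemma 4.4.** *Suppose $h\le1/(100M)$. Then $0\le\Psi\le4Mh^2$ at $w$ and $w'$, and*
$$\Gamma\ge0,\qquad\operatorname{Var}\Psi(w')\le16Mh^2\,\Gamma,\qquad\chi^2\le C\Gamma/C_1+C\ell^2,$$
*where $C$ does not depend on $C_1$.*

*Proof.* By Lemma 4.2, $\Pi^k\varphi$ is defined and bounded by $2h$ on $\Omega(1/8)$ for $k\le M$. This bounds $\Psi$. Put
$$a_k=\Pi^k\varphi(w),\qquad b_k=\Pi^k\varphi(G_0(w))-\Pi^k\varphi(G_{\bar\lambda}(w)).$$
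Since $\mathbb E\big[(\Pi^k\varphi(w'))^2\big]=a_{k+1}^2+\pi(1-\pi)b_k^2$, we have
$$\Gamma=\frac1M\sum_{k=1}^Ma_k^2+\pi(1-\pi)\sum_{k=0}^{M-1}\Big(1-\frac kM\Big)b_k^2\ge0. \tag{4.4}$$
The two possible values of $\Psi(w')$ differ by at most $4h\sum_k(1-k/M)|b_k|$. The Cauchy–Schwarz inequality gives the variance bound.

Next we show that $a_k$ and $b_k$ are nearly polynomials in $k$. Let $1\le j\le M$ and $R\le1/4$, and let $\psi$ be holomorphic on $\Omega(R)$. For $\tilde w\in\Omega(R-1/(8j))$, apply Schwarz's lemma to
$$\tau\mapsto\psi\big(\tilde w+\tau(G_\lambda(\tilde w)-\tilde w)\big)-\psi(\tilde w),\qquad|\tau|\le1/(8jh).$$
It gives $|(\Pi-I)\psi(\tilde w)|\le16jh\sup_{\Omega(R)}|\psi|$. After $j$ applications, $|(\Pi-I)^j\varphi|\le2h(16jh)^j$ on $\Omega(1/8)$.

For $k\le M$, expand $\Pi^k\varphi=\sum_j\binom kj(\Pi-I)^j\varphi$. Since $\binom kj\le(3M/j)^j$, the $j$-th term is at most $2h2^{-j}$ in modulus. Dropping the terms with $j>m$ shows that, for $0\le k\le M$, each of $a_k,b_k$ is within $4h/n$ of a real polynomial in $k$ of degree at most $m$.

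Let $Q$ be such a polynomial, let $M'\ge8m^2$ be an integer, and put $\|Q\|=\max_{[0,M']}|Q|$. Markov's inequality for polynomials states that $\|Q'\|\le2m^2\|Q\|/M'$. So $|Q|\ge\|Q\|/2$ on an interval of length $M'/(4m^2)$, and therefore
$$\|Q\|^2\le\frac{32m^2}{M'}\sum_{k=1}^{M'}Q(k)^2.$$
Use these two inequalities with $M'=M$ for $a_k$ and with $M'=M/2$ for $b_k$:
$$(a_1-a_0)^2\le\frac{Cm^6}{M^3}\sum_{k=1}^Ma_k^2+\frac{Ch^2}{n^2},\qquad b_0^2\le\frac{Cm^2}M\sum_{k=1}^{M/2}b_k^2+\frac{Cm^2h^2}{n^2}.$$
Finally, $\chi=(a_1-a_0)+(1-\pi)b_0$ and $m^2h^2/n^2=O(\ell^2)$. The last claim follows from (4.4) and $M=2C_1m^3$. ∎

**Theorem 4.5.** *Assume case (II), let $C_1$ be sufficiently large, and let $n$ be sufficiently large. For every problem and every $w^0\in N_\infty^-(\eta)$, with probability at least $1-1/n$, Algorithm 1 keeps all iterates in $N_\infty^-(\eta)$ and reduces the gap by a factor $\varepsilon$ in*
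$$O\big(\sqrt n\log^4n+\sqrt n\log(1/\varepsilon)\big)$$
*iterations.*

*Proof.* Call one execution of Step 2 a *phase*. Fix a phase and a coordinate $i$. Let $C_0$ be the constant implied in (4.3), and let $g=\mathbb E(2\lambda-1)=\bar\lambda-1/2>0$. For a compound step from $w$ to $w'$, put
$$Y=(2\lambda-1)\varphi^2-C_0(h^2\varphi^2+\chi^2)+\frac g2\big(\Psi(w')-\Psi(w)\big)+C_2\ell^2.$$
Once some compound step has ended outside the neighborhood, set $Y=0$ for all later steps.

By Lemma 4.4, we can fix $C_1$ and $C_2$ so that $C_0\chi^2\le g\Gamma/4+C_2\ell^2$. Also $C_0h^2\le g/4$ for large $n$. Conditionally on the past, for a step that has not been discarded in this way,
$$\mathbb EY\ge\frac g4(\varphi^2+\Gamma),\qquad\operatorname{Var}Y\le CMh^2(\varphi^2+\Gamma),\qquad|Y-\mathbb EY|\le CMh^2.$$
With $\Lambda=c/(Mh^2)$ and $c$ small, it follows that
$$\mathbb E\exp(-\Lambda Y)\le\exp(-\Lambda\,\mathbb EY+\Lambda^2\operatorname{Var}Y)\le1.$$
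Hence the sum of $Y$ over a fixed interval of steps is below $-5\Lambda^{-1}\ln n$ with probability at most $n^{-5}$. There are $n$ coordinates, $O(\log n)$ phases and at most $n^2$ intervals in each phase. With probability at least $1-1/n$ none of these events occurs, and we assume this.

Let $z(j)$ be the products after $j$ compound steps of a phase, and put $\zeta_i(j)=\ln(z_i(j)/\rho)$. Sum (4.3) over an interval. The terms in $\Psi$ telescope, and for large $n$ we have
$$2gMh^2+5\Lambda^{-1}\ln n=O(\nu\ln n/M)\le\nu/4,\qquad C_0h+C_2\ell\le\eta/4.$$
So, as long as the points before time $j_2$ lie in the neighborhood,
$$\zeta_i(j_2)-\zeta_i(j_1)\ge\sum_{j=j_1}^{j_2-1}\ell\Big(\frac1{z_i(j)}-1-\frac\eta4\Big)-\frac\nu4. \tag{4.5}$$
Since $\nu\ge\eta^2/(16n)$, we also have $\ell+h^2=O(\nu/M)$. By Lemma 4.3, a compound step, or any initial part of it, changes $\zeta_i$ by at most $\nu/4$.

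Suppose that $\zeta_i(0)\ge\nu$ for all $i$. Step 0 ensures this in the first phase, because it gives $z_i/\rho\ge1+\eta^2/(4n)$. We show by induction on $j$ that
$$\zeta_i(j)\ge\min\{\nu+\eta\ell j/4,\ 4\nu\}-\nu/2\qquad\text{for all }i. \tag{4.6}$$
Whenever $\zeta_i\le4\nu\le\eta/2$, we have $1/z_i-1\ge\eta/2$, so the corresponding summand in (4.5) is at least $\eta\ell/4$. There are two cases.

(1) If $\zeta_i\le4\nu$ at all times before $j$, apply (4.5) with $j_1=0$.

(2) Otherwise let $j_0<j$ be the last time with $\zeta_i(j_0)>4\nu$. Then $\zeta_i(j_0+1)\ge4\nu-\nu/4$, and we apply (4.5) with $j_1=j_0+1$.

This proves (4.6). Thus all iterates, including those inside compound steps, have $\zeta_i\ge\nu/4$ and lie in the neighborhood. Every phase but the last ends with $\zeta_i\ge2\nu$, as the next phase requires. By Lemma 4.3, the last phase ends with $D\le2n(1-\ell/2)^L\le1$.

The earlier phases take $O(\sum_\nu M\sqrt{n\nu})=O(M\sqrt n)$ compound steps, and the last takes $O(M\sqrt n\log n)$. Each compound step consists of $O(1)$ iterations. Lemma 4.1 accounts for Step 4. ∎

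**Theorem 4.6.** *In case (III), for every problem and every $w^0\in N_\infty^-(\eta)$, a deterministic run reduces the gap by a factor $\varepsilon$ in $O(n^{2/3}\log^2n+\sqrt n\log(1/\varepsilon))$ iterations.*

*Proof.* Here $\beta_-/(1-\beta_+)=1/2$. By (4.1), some $\lambda\in[1/2-1/n,\,1/2]$ is obtained with $O(\log n)$ iterations. Use this $\lambda$ in every compound step of Algorithm 1, and in Step 1 take
$$\ell=c\min\{n^{-2/3},\sqrt{\nu/n}\},\qquad h=6\ell\sqrt n/\rho,$$
with a small constant $c$.

By Lemma 4.3, any part of a compound step changes $\zeta_i$ by at most $C(\ell+n\ell^2)\le\nu/4$. By (4.2) and the norm bounds that follow it,
$$\ln\frac{z_i'}{z_i}\ge\ell\Big(\frac1{z_i}-1\Big)-C(\ell^2+n\ell^3+n^2\ell^4)\ge\ell\Big(\frac1{z_i}-1-\frac\eta4\Big).$$
So (4.5) holds, and the rest of the preceding proof applies. The phases take $O(n^{2/3}\log n)$ compound steps in total. ∎
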